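\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\cAIC}{\mathrm{cAIC}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\A}{\mathcal{A}}

\title{\bf Conditional Akaike information without replicates: minimax evaluation
for state-space models with unknown observation distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state-space model is a mixed-effects model with one observation per random
effect. We evaluate its conditional Akaike information (cAI) when the
observation distribution and the random-effects distribution are both unknown.
The proposed criterion deletes $k$ observations, closes the gap, refits, and
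extrapolates the prediction loss to $k=0$. We assume that the true effects form
a stationary Markov chain with a spectral gap, that the candidate fits are
stable, and that the loss has finite moments. For reversible chains with
spectrum in $[a,b]\subset(0,1)$, under a bound on the filter, the minimax error
per observation from $T$ observations is $T^{-\gamma+o(1)}$. Here $2\gamma$ is a
harmonic measure, and $\gamma\to(2/\pi)\arctan\sqrt a$ as $b\to1$. For chains,
reversible or not, that keep their state with probability at least $a$, the
exponent in the worst case over spectral gaps is $1-1/(2a)$ if $a>1/2$, and the
cAI is not identified if $a<1/2$. The same exponents govern the regret of model
selection. The rate is nearly parametric for a bounded number of states with
eigenvalues bounded away from zero. For counts driven by a Gaussian
autoregression we obtain consistency, without a rate.
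\end{abstract}

\noindent{\it Keywords:} Mixed-effects model; Model selection; Hidden Markov
model; Misspecification; Cross-validation; Harmonic measure

\section{Introduction}
State-space models describe a time series through random effects (REs) that
evolve over time and are observed with noise. In ecology and fish stock
assessment the REs are usually what the analyst wants to know
\cite{auger,wham}. The natural target for model selection is then the
conditional Akaike information (cAI) of Vaida and Blanchard \cite{vaida}. It
measures how well a fitted model would predict a second set of observations
generated from the same REs.

Estimators of the cAI, called conditional AICs (cAICs), have been developed for
Gaussian responses \cite{vaida,liang,greven}, generalized linear mixed models
\cite{yu,saefken} and smooth models \cite{wood}. Zheng, Cadigan and Thorson
\cite{zct} proposed one trace formula for all response types and used it to
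compare state-space stock assessments. Like coupled bootstrap methods
\cite{oliveira}, these criteria rely on a specified family of observation
distributions. The paper \cite{zct} closes by asking what happens when the
likelihood or the RE distribution is misspecified.

The question is hardest for state-space models, where cAIC has been regarded with
caution \cite{auger}. The cAI depends on how the variation in the data divides
into process variation and observation noise, and there is no replicate to reveal
this division. Leaving out an observation or a block \cite{burman} changes the
target, since the fitted state then no longer uses its own observation. Hidden
Markov models are known to be nonparametrically identifiable when the state space
is finite and the transition matrix has full rank \cite{gcr,ahl}, when the noise
is additive and the signal has light tails \cite{gll}, or when certain
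observation operators are injective \cite{hushum}. Rates are available for finite
chains with linearly independent observation densities \cite{decastro}. We know
of no result on how accurately the cAI can be evaluated without a correct
observation model.

We give a criterion that needs no model for either true distribution, and we
determine the best possible polynomial rate for two infinite-dimensional classes
of stationary chains. The criterion rests on one identity. If $k$ observations
are deleted and the gap is closed, a suitable prediction loss has an expectation
that is linear in the $k$th power of the transition operator, and its value at
$k=0$ is the cAI per observation. Evaluating the cAI thus becomes an
extrapolation problem. Our lower bounds show that, in the worst case, the full
distribution of the data allows no better exponent than this extrapolation.

Several ingredients have earlier sources. Heise \cite{heise} separated
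measurement error from change by extrapolating correlations to lag zero in a
linear model. Berg and Song \cite{berg} used the representation of the
autocovariances of a reversible chain as moments. The combination of linear
programming duality with complex analysis follows work on population recovery
\cite{moitra,psw}, and the recurrence argument of Theorem~\ref{th:finite} is that
of Tur\'an's power sum method \cite{turan}.

Sec.~\ref{sec:meth} defines the criterion and states the results.
Sec.~\ref{sec:ex} checks the assumptions for autoregressive REs and shows how
existing criteria can fail. Sec.~\ref{sec:conc} discusses limitations. Proofs are
in the appendices.

\section{Methods}\label{sec:meth}
\subsection{Notation and conditional Akaike information}
The true REs $(u_t)_{t\in\mathbb Z}$ form a stationary Markov chain with
transition kernel $P$ and stationary distribution $\pi$. Given $u$, the
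observations $y_t$ are independent with distributions $g(\cdot|u_t)$. The state
and observation spaces are standard Borel, so $y_t$ may be a vector with
dependent components. The state space, $P$ and $g$ are unknown, and we observe
$y=(y_1,\ldots,y_T)$. Norms and inner products of functions of the state are those
of $L^2(\pi)$. Throughout we assume a spectral gap: for some $b<1$,
\begin{equation}\label{eq:gap}
\|PF\|\le b\|F\|\quad\text{whenever }\textstyle\int F\,d\pi=0 .
\end{equation}

A candidate model has a conditional density $f(y_t|\theta,\Psi_t)$ and a working
distribution for its REs $\Psi$. Neither has to be correct. The index $\alpha$
collects the label of the candidate and its parameter $\theta$, and ranges over a
bounded subset $\A$ of a Euclidean space. For a series $z=(z_1,\ldots,z_n)$, let
$\hat\Psi_t(\alpha;z)$ be the fitted RE, usually the posterior mode, and write
\[
\ell_{\alpha,t}(z^*;z)=-2\log f\{z^*|\theta,\hat\Psi_t(\alpha;z)\}.
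\]

\begin{definition}
Let $y^*$ be a copy of $y$ that is independent of it given $u$. The conditional
loss is
\[
L(\alpha)=\sum_{t=1}^T\E\{\ell_{\alpha,t}(y_t^*;y)\mid u,y\}.
\]
For an estimator $\hat\alpha=\hat\alpha(y)$, the conditional Akaike information
\cite{vaida} is $\mathrm{cAI}=\E L(\hat\alpha)$.
\end{definition}

\begin{definition}\label{def:stable}
The family $\A$ is stable if there are $\kappa\in(0,1)$ and a measurable function
$V\ge1$ such that, for all values of the arguments,
\begin{align*}
&\text{\rm(S1)}\quad|\ell_{\alpha,t}(z^*;z)|\le V(z^*),\\
&\text{\rm(S2)}\quad|\ell_{\alpha,t}(z^*;z)-\ell_{\alpha,r+1}(z^*;z_{t-r},\ldots,z_{t+r})|
\le\kappa^rV(z^*)\quad(r<t\le n-r),\\
&\text{\rm(S3)}\quad|\ell_{\alpha,t}(z^*;z)-\ell_{\alpha',t}(z^*;z)|
\le|\alpha-\alpha'|\,V(z^*)\textstyle\sum_{j=1}^nV(z_j).
\end{align*}
\end{definition}
Condition (S1) typically holds when the fitted REs are confined to a compact set,
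and (S2) says that the fit forgets distant observations. We assume throughout
that $\A$ is stable and that $V(y_0)$ has finite moments of all orders. Constants
$C$ never depend on $T$ and may change from line to line.

\subsection{Evaluation of conditional AIC}
For $k\ge1$, define
\begin{equation}\label{eq:cv}
\CV_k(\alpha)=\sum_{t=1}^{T-k}
\ell_{\alpha,t}(y_{t+k};\,y_1,\ldots,y_t,\,y_{t+k+1},\ldots,y_T).
\end{equation}
The last deleted observation $y_{t+k}$ serves as a replicate of $y_t$. The later
observations are moved back by $k$ places, so they are related to $y_{t+k}$
exactly as the true future is related to $y_t^*$. Only the REs are refitted. For
weights $w_1,\ldots,w_m$, the proposed criterion is
\begin{equation}\label{eq:caic}
\cAIC_w(\alpha)=\sum_{k=1}^mw_k\CV_k(\alpha).
\end{equation}
Put $W=\sum_k|w_k|$ and $q(\lambda)=\sum_{k=0}^mq_k\lambda^k=1-\sum_{k=1}^mw_k\lambda^k$.
We measure accuracy by
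\[
\Err_T=T^{-1}\E\sup_{\alpha\in\A}|\cAIC_w(\alpha)-L(\alpha)| .
\]
The supremum takes care of parameter estimation. For any estimator $\hat\alpha$,
even one that is inconsistent or lies on a boundary, the bias of
$\cAIC_w(\hat\alpha)$ for the cAI is at most $T\,\Err_T$. If $\hat\jmath$
minimizes $\cAIC_w(\hat\alpha_j)$ over a list of fitted models, the expected
regret satisfies
\begin{equation}\label{eq:regret}
\E\{L(\hat\alpha_{\hat\jmath})-\min_jL(\hat\alpha_j)\}\le2T\,\Err_T .
\end{equation}

By (S2), the loss computed from a window of radius $r$ converges as
$r\to\infty$. Its limit $\ell_\alpha$ is the loss at time $0$ for a doubly
infinite series. Let $Z=(\ldots,y_{-1},y_0)$ and
\[
c_\alpha(0)=\E\,\ell_\alpha(y_0^*;Z,y_1,y_2,\ldots),\qquad
c_\alpha(k)=\E\,\ell_\alpha(y_k;Z,y_{k+1},y_{k+2},\ldots)\quad(k\ge1).
\]

\begin{lemma}\label{lem:id}
For each $\alpha$ there are functions $H_z$ of the state, indexed by pasts $z$,
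with $|H_z(x)|\le\bar V(x):=\int V(v)g(dv|x)$, such that
\[
c_\alpha(k)=\E\{(P^kH_Z)(u_0)\}\quad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Put $\CV_0=L$. For every $\epsilon>0$, $T\ge3$ and $m\le\log^2T$,
\[
\E\sup_{\alpha\in\A}\max_{0\le k\le m}|T^{-1}\CV_k(\alpha)-c_\alpha(k)|
\le CT^{-1/2+\epsilon}.
\]
The constant depends on the true model only through $b$ and finitely many moments
of $V(y_0)$.
\end{lemma}

Lemma~\ref{lem:conc} gives, for $m\le\log^2T$,
\begin{equation}\label{eq:master}
\Err_T\le\sup_\alpha\Big|\sum_{k=0}^mq_kc_\alpha(k)\Big|+C(1+W)T^{-1/2+\epsilon}.
\end{equation}
Let $\varphi$ be the filter, the conditional density of $u_0$ given $Z$ with
respect to $\pi$. If it is square-integrable and the chain is reversible, so that
$P$ is self-adjoint, Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:bias}
\Big|\sum_kq_kc_\alpha(k)\Big|=|\E\langle q(P)\varphi,H_Z\rangle|
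\le\{\E V(y_0)^2\}^{1/2}\,\E\|q(P)\varphi\| .
\end{equation}
We therefore want a polynomial with $q(0)=1$ that is small on the spectrum of $P$
and has moderate coefficients.

\begin{theorem}\label{th:cons}
Suppose that the chain is reversible, that $P$ is injective on $L^2(\pi)$, and
that $\E\|\varphi\|<\infty$. Take $q(\lambda)=(1-\lambda^2)^M$ with $M\to\infty$
and $M=o(\log T)$. Then $\Err_T\to0$.
\end{theorem}
Indeed, $1+W=2^M=T^{o(1)}$, and $(I-P^2)^M\to0$ strongly by the spectral theorem.
Dominated convergence in (\ref{eq:bias}) completes the proof. Some serial
dependence is necessary. If the $y_t$ are independent fair coin tosses, the models
``$y_t=u_t$'' and ``$y_t$ is independent of $u_t$'' fit equally well but imply
different values of the cAI.

\subsection{Minimax rates}
For a class $\mathcal C$ of true models we consider two properties.
\begin{description}
\item[$(U_\gamma)$] There are weights, depending only on $T$, $\gamma$ and
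$\mathcal C$, such that $\Err_T\le CT^{-\gamma}$ for every stable family and every
model in $\mathcal C$. The constant depends on the model only through finitely
many moments of $V(y_0)$.
\item[$(L_\gamma)$] There are a constant $c_0>0$ and two candidate models for
binary data, of the form given in Sec.~\ref{sec:binary}, with the following
property for all large $T$. Every estimator of $L$, or of the cAI, of the second
candidate has mean absolute error at least $c_0T^{1-\gamma}$ under some model in
$\mathcal C$. Every rule for choosing between the two candidates has expected
regret at least $c_0T^{1-\gamma}$ under some model in $\mathcal C$.
\end{description}
Property $(L_\gamma)$ concerns all procedures, not only those built from
(\ref{eq:cv}). By (\ref{eq:regret}), $(U_\gamma)$ also bounds the regret.

For $0<a<b<1$, let $\mathcal R(a,b,\Gamma)$ contain the models in which the chain
is reversible, the spectrum of $P$ on mean-zero functions lies in $[a,b]$, and
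$\E\|\varphi\|\le\Gamma$. Let $h$ be the continuous function on the closed unit
disc that equals $0$ on $[a,b]$, equals $1$ on the unit circle, and is harmonic
elsewhere. Thus $h(0)$ is the probability that planar Brownian motion started at
$0$ reaches the circle before $[a,b]$.

\begin{theorem}\label{th:rev}
Let $\Gamma\ge2/(1-b)$ and $\gamma(a,b)=h(0)/2$. The class
$\mathcal R(a,b,\Gamma)$ satisfies $(U_\gamma)$ for every $\gamma<\gamma(a,b)$ and
$(L_\gamma)$ for every $\gamma>\gamma(a,b)$. Moreover,
\begin{equation}\label{eq:arctan}
\frac2\pi\arctan\sqrt a\ \le\ \gamma(a,b)\ \le\ \frac2\pi\arctan\sqrt{a/b}.
\end{equation}
\end{theorem}
The weights come from a linear program. Minimize $\max_{[a,b]}|q|+T^{-1/2}W$ over
polynomials of degree at most $\lceil\log T/\{2\log(1/b)\}\rceil$ with $q(0)=1$,
and multiply the minimizer by $1-\lambda$. For $[a,b]=[0.5,0.9]$ the exponent lies
between $0.39$ and $0.41$. It is always below $1/2$, and it tends to zero with
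$a$. In particular, no polynomial rate holds throughout the setting of
Theorem~\ref{th:cons}.

The next class needs neither reversibility nor a condition on the filter. Let
$\mathcal P(a,b)$ contain the models that satisfy (\ref{eq:gap}) and have
$P=aI+(1-a)S$ for some Markov kernel $S$. These chains keep their state with
probability at least $a$ and may otherwise move in any way.

\begin{theorem}\label{th:lazy}
Let $1/2<a<1$. For every $b<1$ and $\gamma<1-1/(2a)$, the class $\mathcal P(a,b)$
satisfies $(U_\gamma)$. For every $\gamma>1-1/(2a)$ there is $b<1$ such that it
satisfies $(L_\gamma)$.

If $0<a<1/2$, there is $b<1$ such that $\mathcal P(a,b)$ satisfies $(L_0)$. It
then contains two models with the same distribution of the data that rank the two
candidates in opposite orders.
\end{theorem}

The loss of the parametric rate is caused by the unrestricted number of states.
Let $\mathcal S$ be the set of real sequences $c(0),c(1),\ldots$ that satisfy a
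linear recurrence of order at most $d$ whose characteristic roots have modulus at
least $a>0$. For each $\alpha$, choose $\hat c_\alpha\in\mathcal S$ to minimize
$\max_{1\le k\le2d}|c(k)-T^{-1}\CV_k(\alpha)|$ to within $1/T$.

\begin{theorem}\label{th:finite}
Suppose that the chain has at most $d$ states and that all eigenvalues of $P$ have
modulus at least $a$. With $T\hat c_\alpha(0)$ in place of $\cAIC_w(\alpha)$, we
have $\Err_T\le CT^{-1/2+\epsilon}$ for every $\epsilon>0$. The constant depends
on the true model only through $a$, $b$, $d$ and finitely many moments of
$V(y_0)$.
\end{theorem}
The distributions $g(\cdot|x)$ may be linearly dependent, arbitrarily close, or
equal. The bound therefore holds even where the hidden model itself cannot be
estimated.

\section{Examples}\label{sec:ex}
\subsection{Autoregressive random effects}
Let the candidate model $\Psi$ as a stationary Gaussian AR(1) process with
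correlation $\rho$ and positive innovation variance. Let $\theta$ range over a
compact convex set on which $|\rho|\le\rho_0$, where $0<\rho_0<1$. Suppose that
$-\log f(z|\theta,x)$ is convex in $x$ and twice continuously differentiable in
$(\theta,x)$. Gaussian and logistic models are convex in this sense, as are the
log-link Poisson, gamma, negative binomial and compound Poisson Tweedie models.
Let $\hat\Psi$ be the posterior mode over $I^n$, for a compact interval $I$.

This family is stable, with $V(z)$ a multiple of one plus the supremum of
$|\log f(z|\theta,x)|$ and of its first two derivatives in absolute value. To see
this, note that each interior $\hat\Psi_t$ is the image of
$\rho(\hat\Psi_{t-1}+\hat\Psi_{t+1})/(1+\rho^2)$ under a proximal map that depends
only on $z_t$ and $\theta$. At the two ends the argument is $\rho$ times the single
neighbour. Proximal maps are $1$-Lipschitz, so the system is a contraction in the
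maximum norm with factor $\kappa=2\rho_0/(1+\rho_0^2)$. Iterating $r$ times bounds
the effect of observations outside a window of radius $r$ by $\kappa^r|I|$, which
gives (S2). By strong convexity, changing $\theta$ to $\theta'$ moves the $t$th map
by at most $C|\theta-\theta'|V(z_t)$, which gives (S3). Condition (S1) is
immediate. Finite unions of stable families are stable if their labels are at least
$2$ apart.

Suppose now that the true REs are Gaussian AR(1) with correlation
$0<|\rho|<1$. Then $P$ is self-adjoint, with eigenvalues $\rho^j$ on the Hermite
basis, so it is injective and satisfies (\ref{eq:gap}). Let $y_t$ be a count with
any distribution such that $\E(y_t^2|u_t=x)\le Ce^{C|x|}$. This allows
overdispersion and zero inflation. Write $p(x',x)$ for the transition density with
respect to $\pi$. Conditioning also on $u_{-1}$, and using the Jensen and
Cauchy--Schwarz inequalities, we find
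\begin{align*}
\E\|\varphi\|&\le\int\sum_{v\ge0}\Big\{\int g(v|x)^2p(x',x)^2\pi(dx)\Big\}^{1/2}\pi(dx')\\
&\le C\Big[\iint\E\{(1+y_0)^2|u_0=x\}\,p(x',x)^2\pi(dx)\pi(dx')\Big]^{1/2}.
\end{align*}
This is finite, because $p^2\,d\pi\,d\pi$ is a multiple of a Gaussian law. Hence
Theorem~\ref{th:cons} applies, given the standing moment condition on $V(y_0)$.

\subsection{Gaussian working likelihood}
The unconstrained Kalman smoother does not satisfy (S1), and we use it only to
display two exact identities. For fixed parameters let $\mathbf H$ be its hat
matrix and $\sigma_w^2$ its working noise variance, and let
$\sigma_o^2=\E\,\mathrm{var}(y_t|u_t)$. The trace penalty of \cite{zct} is
$2\,\mathrm{trace}\,\mathbf H$, apart from a bounded parameter count. The true
optimism is
\[
2\sigma_w^{-2}\sum_t\E\,\mathrm{cov}(y_t,\hat\Psi_t|u)
=2(\sigma_o^2/\sigma_w^2)\,\mathrm{trace}\,\mathbf H .
\]
The two differ by order $T$ unless $\sigma_w^2=\sigma_o^2$.

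If $u_t$ is a scalar AR(1) process and $\E(y_t|u_t)=u_t$, only the covariance
across the gap depends on $k$, so $c(k)=c_\infty+c'\rho^k$. When $c'\rho\ne0$,
\[
c(0)=c(1)+\frac{\{c(1)-c(2)\}^2}{c(2)-c(3)}
\]
for any noise distribution of finite variance. This is the counterpart of Heise's
formula \cite{heise}.

\subsection{Binary observations}\label{sec:binary}
Let $y_t\in\{-1,1\}$. Candidate 1 is the fair coin. Candidate 2 is the logistic
model with zero intercept and independent $N(0,\sigma^2)$ REs, where $\sigma^2$ is
given. Its posterior mode is $\hat\Psi_t=\psi z_t$, where
$\psi(1+e^\psi)=\sigma^2$. The pair is stable with constant $V$. We have
$L(1)=2T\log2$ and
\begin{equation}\label{eq:pair}
L(2)-L(1)=\psi\sum_{t=1}^T\{m(\psi)-y_t\E(y_t^*|u_t)\},\qquad
m(\psi)=\frac2\psi\log\cosh\frac\psi2 .
\end{equation}
As $\sigma^2$ ranges over $(0,\infty)$, $m(\psi)$ ranges over $(0,1)$.

Both candidates are invariant under a sign change of any observation. Their
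marginal AICs, and their trace cAICs, therefore do not depend on the data. Let
$u_t=\pm1$ be a symmetric two-state chain with correlation in $[a,b]$, and let
$\E(y_t|u_t)=su_t$. The better candidate is determined by the sign of
$s^2-m(\psi)$. Each of those two criteria thus has regret of order $T$ for some
$s$, whereas Theorem~\ref{th:finite} gives regret $O(T^{1/2+\epsilon})$ for all $s$.

\section{Conclusion}\label{sec:conc}
Serial dependence of the REs can take the place of replication in evaluating the
cAI, even when every candidate has the wrong likelihood and the wrong RE
distribution. The accuracy depends on how quickly the fastest part of the hidden
process changes. Theorems~\ref{th:rev} and~\ref{th:lazy} give the exact exponents,
both for estimating the cAI and for selecting a model.

The results have limits. They assume stationarity, so they do not cover random
walks or the full cohort dynamics of a stock assessment. The optimal weights use a
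known value of $a$, and in Theorem~\ref{th:rev} also of $b$. Gaussian
autoregressions have eigenvalues that accumulate at zero, and for them we have
proved only consistency. The rates are sharp up to factors $T^\epsilon$, and we
have not studied performance in short series by simulation.

\begin{appendices}
\section{Proofs of Lemmas \ref{lem:id} and \ref{lem:conc}}
\paragraph{Lemma \ref{lem:id}.}
For a nonrandom past $z$, put
$H_z(x)=\E\{\ell_\alpha(y_0;z,y_1,y_2,\ldots)|u_0=x\}$. The bound follows from
(S1). Let $k\ge1$. Given $(Z,u_0)$, the state $u_k$ has law $P^k(u_0,\cdot)$. Given
also $u_k=x$, the sequence $(y_k,y_{k+1},\ldots)$ has the law of $(y_0,y_1,\ldots)$
given $u_0=x$. For $k=0$ the same is true of $(y_0^*,y_1,y_2,\ldots)$. This proves
the identity. \hfill$\square$

\paragraph{Lemma \ref{lem:conc}.}
We use the following inequality of Fan, Jiang and Sun \cite[Theorem 2.1]{fjs}. For
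a stationary Markov chain $(X_j)$ satisfying (\ref{eq:gap}), and $|F|\le B$,
\begin{equation}\label{eq:hoeff}
\E\exp\Big[\lambda\sum_{j=1}^n\{F(X_j)-\E F(X_j)\}\Big]
\le\exp\Big(\frac{1+b}{1-b}\,\frac{\lambda^2nB^2}2\Big)\quad(\lambda\in\mathbb R).
\end{equation}

Take $r=\lceil\log T/\log(1/\kappa)\rceil$, $J=2r+m+1$ and $B=T^{\epsilon/2}$. Let
$\A_T\subset\A$ be a $T^{-2}$-net, of size polynomial in $T$. For $\alpha'\in\A_T$,
let $\bar\ell_{\alpha'}$ be the loss at the centre of a window of radius $r$,
multiplied by $1\{V(z^*)\le B\}$.

Replace $\alpha$ by its nearest $\alpha'$. For $r<t\le T-m-r$, replace the loss in
the $t$th term of $\CV_k$ by $\bar\ell_{\alpha'}$. By (S1)--(S3), this changes the
loss by at most
\[
V(z^*)\Big[T^{-1}+T^{-2}\sum_{|j-t|\le r}V(z_j)+1\{V(z^*)>B\}\Big].
\]
The bound does not involve $\alpha$. Every $z_j$ and $z^*$ has the law of $y_0$, so
its expectation is $O(1/T)$ by the moment condition. The same replacement changes
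$c_\alpha(k)$ by $O(1/T)$. Fewer than $J$ values of $t$ are left out, and (S1)
bounds their terms. Summed over $k\le m$, these errors contribute
$O\{(m+1)J/T\}$.

It remains to bound the centred sums $X_{\alpha',k}$ of the replaced terms. The
$t$th term is bounded by $B$ and is a fixed function of
$(u_j,y_j)_{t-r\le j\le t+m+r}$. For $t$ in one residue class modulo $J$, these
blocks are adjacent and disjoint, and they form a stationary Markov chain. The
covariance of functions of two adjacent blocks is $\langle F,PF'\rangle$, where $F$
and $F'$ are their centred conditional expectations given the last state of the
first block and the first state of the second. Hence the block chain satisfies
(\ref{eq:gap}). H\"older's inequality over the $J$ classes and (\ref{eq:hoeff}) give
\[
\E\exp(\lambda X_{\alpha',k})\le\exp\Big(\frac{1+b}{1-b}\,\frac{\lambda^2JTB^2}2\Big).
\]
The maximal inequality for sub-Gaussian variables now yields
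\[
\E\max_{\alpha',k}|X_{\alpha',k}|\le CB(JT\log T)^{1/2}\le CT^{1/2+\epsilon}.
\tag*{$\square$}
\]

\section{Proofs of the upper bounds}
Write $\Lambda(\zeta)=(1+\zeta)/(1-\zeta)$. This map sends the unit disc onto
$\{\mathrm{Re}>0\}$. For $0<a'<1$ it sends the disc $|\zeta-a'|<1-a'$ onto
$\{\mathrm{Re}>a'/(1-a')\}$. The next lemma supplies both the weights and the least
favourable models for Theorem~\ref{th:rev}.

\begin{lemma}\label{lem:dual}
Let $0<\omega_1<h(0)<\omega_2<1$. There are $C$ and $\beta_1\in(0,1)$ such that the
following hold for all small $\delta>0$.

{\rm(i)} There is a polynomial $q$ of degree at most
$m=\lceil\log\delta/\log b\rceil$, with $q(0)=1$, such that
$\max_{[a,b]}|q|+\delta W\le C\delta^{\omega_1}$.

{\rm(ii)} There is a signed measure $\nu$ on $[a,b]$, of total variation at most
$1$, such that $\nu([a,b])\ge(\delta/2)^{\omega_2}$ and
$|\int\lambda^kd\nu|\le\delta\beta_1^k$ for all $k\ge1$.
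\end{lemma}

\paragraph{Proof.}
Given numbers $v_k>0$, indexed by a set of positive integers, define a seminorm on
$C[a,b]$ by
\[
\mathcal N(F)=\inf_w\Big\{\max_{[a,b]}\Big|F-\sum_kw_k\lambda^k\Big|+\sum_kv_k|w_k|\Big\},
\]
where $w$ is finitely supported. The linear functionals dominated by $\mathcal N$
are exactly the signed measures $\nu$ of total variation at most $1$ with
$|\int\lambda^kd\nu|\le v_k$. By the Hahn--Banach theorem, $\mathcal N(1)$ is the
maximum of $\nu([a,b])$ over these measures.

(i) Take $v_k=\delta$ for $1\le k\le m$, and let $\eta=h(0)-\omega_1$. For such a
measure put $G(\zeta)=\int\lambda(\lambda-\zeta)^{-1}d\nu$. This function is
analytic off $[a,b]$, and $G(0)=\nu([a,b])$. On the unit circle
$G=-\sum_{k\ge1}\zeta^{-k}\int\lambda^kd\nu$, so
\[
|G|\le m\delta+b^{m+1}/(1-b)\le C\delta^{1-\eta}.
\]
The compact set $\{h=\eta\}$ is disjoint from $[a,b]$, so $|G|\le C$ there. The
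maximum principle on $\{\eta<h<1\}$ gives $\log|G|\le\log C+(h-\eta)\log\delta$.
Evaluating at $0$ shows that $\mathcal N(1)\le C\delta^{\omega_1}$.

(ii) Let $\eta=1-h(0)/\omega_2$. Choose $\beta_1<1$ so that $\{h\le1-\eta\}$ lies in
$\{|\zeta|\le\beta_1\}$, and take $v_k=\delta\beta_1^k$ for all $k\ge1$. For any $w$,
let $N$ be the larger of $\delta$ and $\max_{[a,b]}|q|+\sum_kv_k|w_k|$. Then
$|q|\le N$ on $[a,b]$, and $|q|\le1+N/\delta\le2N/\delta$ on $\{h=1-\eta\}$. The
maximum principle on $\{0<h<1-\eta\}$ gives $1=q(0)\le N(2/\delta)^{\omega_2}$. For
small $\delta$ we have $(\delta/2)^{\omega_2}>\delta$, and hence
$\mathcal N(1)\ge(\delta/2)^{\omega_2}$. \hfill$\square$

\paragraph{Upper bound in Theorem \ref{th:rev}.}
Apply Lemma~\ref{lem:dual}(i) with $\delta=T^{-1/2}$ and $\omega_1>2\gamma$, and
multiply the polynomial by $1-\lambda$. The product vanishes at the eigenvalue $1$
and is no larger in modulus on $[a,b]$, while $1+W$ at most doubles. By
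(\ref{eq:master}) and (\ref{eq:bias}), $\Err_T\le CT^{-\omega_1/2+\epsilon}$. This
proves $(U_\gamma)$.

For (\ref{eq:arctan}), put
$h_a(\zeta)=(2/\pi)\,\mathrm{Re}\arccos\{\Lambda(\zeta)/\Lambda(a)\}$. This function
is bounded and harmonic in the disc slit along $[a,1)$. Its boundary values are $0$
on the slit and $1$ on the circle, except at $\zeta=1$. Also
\[
h_a(0)=\frac2\pi\arccos\frac{1-a}{1+a}=\frac4\pi\arctan\sqrt a .
\]
The maximum principle gives $h\ge h_a$ in the unit disc and
$h(\zeta)\le h_{a/b}(\zeta/b)$ for $|\zeta|<b$. \hfill$\square$

\paragraph{Upper bound in Theorem \ref{th:lazy}.}
The kernel $S$ preserves $\pi$. Hence the numbers
$\tilde c(j)=\E\{(S^jH_Z)(u_0)\}$ satisfy $|\tilde c(j)|\le\E V(y_0)$, and
\[
c_\alpha(k)=\sum_{j=0}^k\binom kja^{k-j}(1-a)^j\tilde c(j).
\]
Choose $\beta<1$ so that $a'=\beta a>1/2$ and $\gamma':=1-1/(2a')>\gamma$. Put
$A=a'/(1-a')$, define $N$ by $e^{NA}=T^{1/2}$, and let
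\[
Q(\zeta)=\exp[-N\{\Lambda(\beta\zeta)-1\}]=\sum_{k\ge0}Q_k\zeta^k .
\]
Then $Q_0=1$ and $e^{-N(A-1)}=e^NT^{-1/2}=T^{-\gamma'}$. On $|\zeta|<1/\beta$ we
have $|Q|\le e^N$, so $|Q_k|\le e^N\beta^k$.

If $|x|<1/\beta$, the point $\beta\{a+(1-a)x\}$ is within $1-a'$ of $a'$. Therefore
$|Q\{a+(1-a)x\}|\le T^{-\gamma'}$, and the Taylor coefficients of this function of
$x$ have absolute sum at most $T^{-\gamma'}/(1-\beta)$. Rearranging an absolutely
convergent series gives $|\sum_{k\ge0}Q_kc_\alpha(k)|\le CT^{-\gamma'}$.

Take $w_k=-Q_k$ for $1\le k\le m=\lceil\log T/\log(1/\beta)\rceil$. The omitted
terms total $O(e^N/T)$, and $W=O(e^N)$. Now (\ref{eq:master}) gives
$\Err_T\le CT^{-\gamma'+\epsilon}$. \hfill$\square$

\paragraph{Theorem \ref{th:finite}.}
By Lemma~\ref{lem:id}, $c_\alpha(k)$ is a fixed linear functional of the matrix
$P^k$. The Cayley--Hamilton theorem gives $c_\alpha\in\mathcal S$. The difference
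$\hat c_\alpha-c_\alpha$ thus satisfies a recurrence with polynomial
$\prod_j(1-\lambda/\lambda_j)$, which has at most $2d$ factors, each with
$|\lambda_j|\ge a$. The constant term is $1$ and the absolute sum of the
coefficients is at most $(1+1/a)^{2d}$. Hence
\[
|\hat c_\alpha(0)-c_\alpha(0)|\le(1+1/a)^{2d}\max_{1\le k\le2d}|\hat c_\alpha(k)-c_\alpha(k)|.
\]
The last maximum is at most
$1/T+2\max_{1\le k\le2d}|T^{-1}\CV_k(\alpha)-c_\alpha(k)|$, and
Lemma~\ref{lem:conc} completes the proof. \hfill$\square$

\section{Proofs of the lower bounds}
A stationary renewal process cuts time into blocks, and each block carries a label
$\xi\in\{-1,0,1\}$. Successive pairs of length and label are drawn independently,
with
\[
\pr(\text{length }k,\ \xi=0)=\tfrac12n_k-\tau\Delta_k,\qquad
\pr(\text{length }k,\ \xi=i)=\tfrac12(\tfrac12n_k+\tau\Delta_k)\quad(i=\pm1).
\]
Here $(n_k)$ is a probability distribution, $|\Delta_k|\le n_k/2$ and
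$\tau\in[-1,1]$. The state $u_t$ will include the current label $\xi_t$. Given the
states, the $y_t\in\{-1,1\}$ are independent with means $s\xi_t$, where $0<s<1$. We
call this a block model. A block of length one looks like a fair coin toss whatever
its label, but its label affects a replicate. Thus $\Delta_1$ changes the cAI
without changing the law of the data.

\begin{lemma}\label{lem:block}
Fix $\eta,\beta\in(0,1)$, $0\le\gamma<1/2$ and $c_1,C_1>0$. Suppose that, for all
small $s$ and $\delta$, the class $\mathcal C$ contains the block models with
$\tau=\pm1$ for some $(n_k,\Delta_k)$ such that
\[
n_k\ge\eta\sum_{j\ge k}n_j\ \ (k\ge1),\qquad
D:=\sum_{k\ge2}\beta^{-k}|\Delta_k|\le C_1\delta,\qquad
\Delta_1\ge c_1\delta^{2\gamma}.
\]
Suppose also that these models satisfy (\ref{eq:gap}) with a common $b$. Then
$\mathcal C$ satisfies $(L_\gamma)$.
\end{lemma}

\paragraph{Proof.}
We first show that, for small $s$, the Kullback--Leibler divergence between the
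laws of $y$ at $\tau=1$ and $\tau=-1$ is at most $CTD^2$.

Retain each block boundary independently with probability $1-\beta$, and reveal the
retained boundaries. Their law does not depend on $\tau$. They cut time into
segments, whose observations are conditionally independent. Put $U_0=1$ and
\[
U_l=\sum_{k_1+\cdots+k_j=l}\ \prod_{i=1}^j\beta n_{k_i},
\]
where the sum is over all compositions of $l$. A segment has length $l$ with
probability $p_l=(1-\beta)U_l/\beta$. A block ends at each step with conditional
probability at least $\eta$. Together with concatenation of compositions, this gives
\begin{equation}\label{eq:U}
p_l\le\{1-\eta(1-\beta)\}^{l-1},\qquad U_k\ge\eta\beta^k,\qquad U_iU_j\le U_{i+j}.
\end{equation}

Relative to fair coin tosses, the observations $z$ in a segment of length $l$ have
density
\[
\varrho_\tau(z)=U_l^{-1}\sum_{k_1+\cdots+k_j=l}\ \prod_{i=1}^j
\beta\big[n_{k_i}+(\tfrac12n_{k_i}+\tau\Delta_{k_i})\{K(z^{(i)})-1\}\big].
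\]
Here $z^{(i)}$ is the $i$th piece of $z$, and
$K(z)=\{\prod_t(1+sz_t)+\prod_t(1-sz_t)\}/2$. For a piece of length $k$, the bracket
lies between $(1-s)^kn_k$ and $(1+s)^kn_k$, and $|K-1|\le(1+s)^k$. For a piece of
length one, $K=1$. Hence $\varrho_\tau\ge(1-s)^l$. Differentiating one factor at a
time and using (\ref{eq:U}), we get
\[
|\partial_\tau\varrho_\tau|\le\frac{(1+s)^l}{U_l}\sum_{k=2}^l|\Delta_k|\sum_{j=0}^{l-k}U_jU_{l-k-j}
\le(1+s)^l\,l\sum_{k=2}^l|\Delta_k|\frac{U_{l-k}}{U_l}
\le(1+s)^l\,\frac{lD}\eta .
\]
The divergence for this segment is bounded by the chi-squared divergence, and so by
$(2lD/\eta)^2\{(1+s)^2/(1-s)\}^l$. The times $1,\ldots,T$ are covered by the segment
containing time $1$, which has length $l$ with probability at most $lp_l$, and the
next $T-1$ segments, whose lengths have law $(p_l)$. Fix $s$ so small that
\[
\frac{(1+s)^2}{1-s}\{1-\eta(1-\beta)\}<1 .
\]
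Summing over $l$ gives the bound $CTD^2$.

Now let $\delta$ be a small multiple of $T^{-1/2}$, so that the divergence is at
most $1/2$. By Pinsker's inequality, every test between $\tau=1$ and $\tau=-1$ errs
with probability at least $1/4$ under one of them. On the other hand,
\[
\E(y_0y_0^*)=s^2\pr(\xi_0\ne0)=\frac{s^2}2+\tau\mu,\qquad
\mu=s^2\,\frac{\sum_kk\Delta_k}{\sum_kkn_k}\ge s^2\eta(\Delta_1-CD)\ge c_2T^{-\gamma}
\]
for large $T$ and some $c_2>0$. Choose the candidates of Sec.~\ref{sec:binary} with
$m(\psi)=s^2/2$. By (\ref{eq:pair}), $L(2)-L(1)$ has mean $-\tau\psi\mu T$. By
(\ref{eq:gap}), its variance is $O(T)$. Since $\gamma<1/2$, it is within
$\psi\mu T/2$ of its mean with probability tending to one. On this event, an
estimate of $L(2)$ or of $\E L(2)$ with error below $\psi\mu T/2$ reveals $\tau$ by
comparison with the constant $L(1)$. So does a selection with regret below
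$\psi\mu T/2$. Each of these errors is therefore at least $\psi\mu T/2$ with
probability at least $1/4-o(1)$ under one of the two models. \hfill$\square$

\paragraph{Lower bound in Theorem \ref{th:rev}.}
It suffices to treat $\gamma(a,b)<\gamma<1/2$. Take $\nu$ from
Lemma~\ref{lem:dual}(ii) with $\omega_2=2\gamma$. The measure
$\nu'=(1-b)(1-\lambda)^{-1}\nu$ has total variation at most $1$. Add mass at $b$ to
$|\nu'|$ to obtain a probability measure $\varsigma$, and let
$\chi=d\nu'/d\varsigma\in[-1,1]$.

The state is $(\lambda,\xi)$. It is kept with probability $\lambda$. Otherwise a new
block starts, and the state is redrawn from the following law $R$. First
$\lambda\sim\varsigma$. Then $\xi\ne0$ with probability $\{1+\tau\chi(\lambda)\}/2$,
the two signs being equally likely. This is a block model with
\[
n_k=\int(1-\lambda)\lambda^{k-1}d\varsigma,\qquad
\Delta_k=\frac{1-b}2\int\lambda^{k-1}d\nu .
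\]
The inequalities of Lemma~\ref{lem:block} hold with $\eta=1-b$ and any
$\beta\in(\beta_1,1)$. It remains to check that the model belongs to
$\mathcal R(a,b,\Gamma)$.

The stationary law is $\pi=c_3(1-\lambda)^{-1}R$ for a constant $c_3>0$, and
\[
\langle F,PF'\rangle=\int\lambda FF'd\pi+c_3\int F\,dR\int F'dR .
\]
Thus $P$ is self-adjoint and $P\ge aI$. On the hyperplane $\int F\,dR=0$ we have
$\langle F,PF\rangle\le b\|F\|^2$, so the spectral subspace of $(b,\infty)$ has
dimension at most one. It contains the constants. The rest of the spectrum therefore
lies in $[a,b]$.

Let $Y$ be the number of times $t\le0$ in the block containing time $0$. Then
$\pr(Y=k|u_0)=(1-\lambda)\lambda^{k-1}\le b^{k-1}$. Given $Y=k$, the observations
before this block are independent of $u_0$ and of the observations within it. By
Bayes' formula, the density of $u_0$ given $Z$ and $Y=k$ is at most
$b^{k-1}\{(1+s)/(1-s)\}^k/\pr(Y=k)$. Jensen's inequality gives
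\[
\E\|\varphi\|\le\sum_{k\ge1}b^{k-1}\Big(\frac{1+s}{1-s}\Big)^k\le\frac2{1-b}
\]
for small $s$. \hfill$\square$

\paragraph{Lower bounds in Theorem \ref{th:lazy}.}
Fix $\vartheta\in(0,1)$ and numbers $\chi_j$ with $|\chi_j|\le1/2$. The state is
$(j,\xi)$ with $j\ge1$. The kernel $S$ moves $(j,\xi)$ to $(j-1,\xi)$ if $j\ge2$. From
$j=1$ it starts a new block with a draw from the following law $R$. The index $j$ has
probability $(1-\vartheta)\vartheta^{j-1}$. Then $\xi\ne0$ with probability
$(1+\tau\chi_j)/2$, the two signs being equally likely. Let $P=aI+(1-a)S$.

We first check (\ref{eq:gap}). The probability $\pi(j,\xi)$ is proportional to
$\sum_{i\ge j}R(i,\xi)$, and it lies between $1/8$ and $3/4$ times
$(1-\vartheta)\vartheta^{j-1}$. Also
\[
F(j,\xi)-\int F\,dR=\sum_{i=1}^j(F-SF)(i,\xi).
\]
Young's convolution inequality gives
$\|F\|^2\le6(1-\sqrt\vartheta)^{-2}\|F-SF\|^2$ for mean-zero $F$. Since
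\[
\|PF\|^2=a\|F\|^2+(1-a)\|SF\|^2-a(1-a)\|F-SF\|^2
\]
and $\|SF\|\le\|F\|$, condition (\ref{eq:gap}) holds with
$b^2=1-a(1-a)(1-\sqrt\vartheta)^2/6$.

A block that starts at $j$ consists of $j$ independent geometric holding times. As a
power series in $1/\zeta$, each has generating function $v=(1-a)/(\zeta-a)$. Block
lengths are therefore geometric with hazard $\eta=1-b_0$, where
$b_0=a+\vartheta(1-a)$, and
\[
\sum_{k\ge1}\Delta_k\zeta^{-k}=\tfrac12\sum_{j\ge1}(1-\vartheta)\vartheta^{j-1}\chi_jv^j .
\]
The disc $|v|<1/\vartheta$ corresponds to
$\Omega=\{|\zeta-a|>\vartheta(1-a)\}\cup\{\infty\}$. Let $\Phi$ be analytic on
$\Omega$, with $|\Phi|\le C$ and $\Phi(\infty)=0$. By Cauchy's estimates in $v$, we can
choose the $\chi_j$ so that $\sum_k\Delta_k\zeta^{-k}=c_4\Phi(\zeta)$, where $c_4>0$
depends only on $C$ and $\vartheta$.

If $a<1/2$, choose $\vartheta>a/(1-a)$. Then $0$ is outside the closure of $\Omega$,
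and we may take $\Phi=1/\zeta$. This gives $\Delta_1=c_4$ and $D=0$. The two models
have the same law of the data, and Lemma~\ref{lem:block} applies with $\gamma=0$.

If $a>1/2$, then $0\in\Omega$. Put $a'=a/b_0$ and $A=a'/(1-a')$. Define $N$ by
$e^{-NA}=\delta$, and let
\[
G(\zeta)=\exp[N\{\Lambda(\zeta/b_0)-A\}],\qquad\Phi(\zeta)=\{G(0)-G(\zeta)\}/\zeta .
\]
The map $\zeta\mapsto\zeta/b_0$ sends $\Omega$ to the exterior of the disc
$|\zeta-a'|\le1-a'$, so $|G|\le1$ on $\Omega$. The singularity of $\Phi$ at $0$ is
removable. By the maximum principle near $0$, $\Phi$ is bounded on $\Omega$ uniformly
in $\delta$. On $|\zeta|>b_0$ we have $|G|\le\delta$, and $G(0)=\delta^{1-1/A}$.
Expanding in powers of $1/\zeta$ gives
\[
\Delta_1\ge c_4(\delta^{1-1/A}-\delta),\qquad
|\Delta_k|\le c_4\,\delta\,b_0^{k-1}\quad(k\ge2).
\]
Lemma~\ref{lem:block} applies with any $\beta\in(b_0,1)$ and with exponent
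$(1-1/A)/2=1-1/(2a')$. As $\vartheta\uparrow1$, this exponent decreases to
$1-1/(2a)$. \hfill$\square$
\end{appendices}

\end{document}
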